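# Gibbs Phenomenon for the Two-Layer Least-Squares ReLU Neural Network (LSNN) Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares ReLU neural network (LSNN) method has been observed to capture discontinuous solutions of advection-reaction equations without the Gibbs phenomenon. We ask whether the minimizers of the least-squares functional have this property, and show that for two-layer networks they do not. Suppose that the jump of the solution across a hyperplane is not an affine function. Then, at every large width, each minimizer or its streamwise derivative oscillates by a fixed amount near every point of that hyperplane, even where the solution vanishes identically. For the transport of a square, the minimizers themselves carry streaks of non-vanishing height along the extensions of the edges. Moreover, there are $0/1$-valued inflow data for which the minimizers overshoot by an amount proportional to the number of neurons. No restriction is placed on the weights.

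## 1. Introduction

Least-squares approximation of a jump on a given mesh usually oscillates. This has been analyzed for splines by Richards [15], for polygonal lines by Saff and Tashev [16], and for finite elements by Houston, Roggendorf and van der Zee [9]. In each case the approximating space is linear and fixed in advance.

Cai, Chen and Liu [1] proposed to minimize the least-squares functional of the advection-reaction equation over ReLU networks, whose breaking hyperplanes can move onto the interface. They approximated a constant jump across a hyperplane by a monotone ramp of two neurons, and reported computations free of the Gibbs phenomenon. General interfaces and non-constant jumps were later treated with deeper networks in [2, 3].

These constructions show that good networks exist, but they do not describe the networks that the functional selects. The negative evidence known to us is of a different kind. A "quasi-Gibbs" effect in the gradient is reported for transmission problems in [7], and [18] gives a least-squares ReLU fit to finitely many samples that is inconsistent in the maximum norm. We know of no earlier proof of a Gibbs phenomenon for minimizers of the exactly integrated, unregularized functional over networks with free weights.

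The purpose of this paper is to prove one for two-layer networks. The simplest instance is the transport of the indicator function of a square at constant velocity. Let $u_n$ be a minimizer with $n$ neurons, or any network whose loss is close enough to the infimum. We show that

$$\liminf_{n\to\infty}\ \sup_U|u_n|>0$$

on a set $U$ at positive distance from the support of the solution (Corollary 5.1). The set $U$ is an arbitrarily thin neighborhood of a piece of the extension of an edge. The general result, Theorem 4.3, holds in every dimension and allows reaction and source terms. It says that a jump anywhere on a hyperplane forces an oscillation of proportional size everywhere on it. A second result, Theorem 6.1, shows that data with values in $\{0,1\}$ can force the minimizers to reach a value of about $n/4$.

The proof of Theorem 4.3 does not identify the minimizer. Let $\lambda$ be the decrease of the loss obtainable by adding three neurons. A minimizer must resolve the jump at all scales much larger than $\lambda$. If it oscillated little somewhere on the hyperplane, any cluster of neurons at such a scale could be merged at a cost much smaller than $\lambda$, and the freed neurons would then lower the loss. So there are no clusters. But without clusters, the neurons that form the jump on one part of the hyperplane cannot cancel on another part.

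As in [12], a network is viewed as a measure on hyperplanes. The streaks resemble those of limited-angle tomography [8], although here no data are missing.

Section 2 formulates the problem. Section 3 contains estimates valid for all two-layer networks, and section 4 applies them to minimizers. Test problems are given in section 5, and large overshoots in section 6. Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$, and $B(z,r)$ is an open ball. In each dimension, $\chi\in C_c^\infty(B(0,1))$ is a fixed cutoff equal to $1$ on $B(0,1/2)$.

## 2. Problem Formulation

Let $d\ge2$. Consider

$$u_\beta+\gamma u=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=g\ \text{ on }\Gamma_-,$$

where $u_\beta=\beta\cdot\nabla u$, in one of two settings.

* **(A)** $\Omega=D\times(0,T)$ with $D$ a bounded Lipschitz domain, $\beta=e_d$, $\gamma\ge0$ is constant, and $\Gamma_-=D\times\{0\}$.
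* **(B)** $\Omega$ is a bounded Lipschitz domain, $\beta=0$, $\gamma=1$, and $\Gamma_-=\emptyset$.

Setting (B) is $L^2$ approximation of $u=f$. It governs the cross sections of pure transport problems (see section 5).

The data $f$ and $g$ are assumed bounded and of bounded variation. Set

$$a(v,w)=(v_\beta+\gamma v,\,w_\beta+\gamma w)+\int_{\Gamma_-}vw,\qquad \|v\|_a^2=a(v,v).$$

Integration along streamlines shows that $\|v\|_a$ is equivalent to the graph norm $\|v\|+\|v_\beta\|$. The least-squares functional of [1] is

$$\mathcal L(v)=\|v_\beta+\gamma v-f\|^2+\|v-g\|_{L^2(\Gamma_-)}^2=\|u-v\|_a^2 .$$

With $\sigma(s)=\max\{0,s\}$, let

$$\mathcal M_n=\Big\{a_0+\sum_{i=1}^na_i\sigma(\omega_i\cdot x-b_i):\ a_i,b_i\in\mathbb R,\ |\omega_i|=1\Big\},\qquad E_n^2=\inf_{\mathcal M_n}\mathcal L .$$

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and assume that $\Pi=\{y:(0,y)\in\Omega\}$ is not empty. Any hyperplane parallel to $\beta$ can be moved to $\{t=0\}$. The solution has bounded variation, so its jump

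$$J(y)=u(0^+,y)-u(0^-,y),\qquad y\in\Pi,$$

is defined in the sense of traces. It vanishes wherever $u$ is continuous.

**Lemma 2.1.** *We have $E_n^2\le Cn^{-1/(2d+5)}$, with $C$ depending on the data.*

*Proof.* Extend the data by zero. In setting (A), solve along entire streamlines and apply a cutoff in $x_d$. In both settings we obtain a compactly supported extension of $u$ such that $u,u_\beta\in L^\infty\cap BV(\mathbb R^d)$. Its mollification $u^\varepsilon$ satisfies

$$\|u-u^\varepsilon\|_a\le C\varepsilon^{1/2},\qquad \int(1+|\xi|)^2|\widehat{u^\varepsilon}|\,d\xi\le C\varepsilon^{-d-2}.$$

The theorem of Siegel and Xu [17], applied to the hat function formed by three ReLUs, states that

$$\inf_{v\in\mathcal M_{3n}}\|w-v\|_{H^1(\Omega)}\le Cn^{-1/2}\int(1+|\xi|)^2|\hat w|\,d\xi .$$

Take $w=u^\varepsilon$ and $\varepsilon=n^{-1/(2d+5)}$. ∎

The infimum need not be attained, because networks can have discontinuous limits (cf. [6]). We therefore allow a tolerance. Define

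$$\lambda(v)=\sup_{w\in\mathcal M_3}\big(\mathcal L(v)-\mathcal L(v+w)\big)=\sup_{0\ne w\in\mathcal M_3}\frac{a(u-v,w)^2}{\|w\|_a^2}.$$

We call $v\in\mathcal M_n$ an *LSNN approximation* if

$$\mathcal L(v)\le E_n^2+\tfrac14\lambda(v).\tag{2.1}$$

Every exact minimizer qualifies. By the next lemma, so does every minimizing sequence from some index on.

**Lemma 2.2.** *Assume that $J$ does not agree almost everywhere with an affine function. Then for each $n$ there is $\tau_n>0$ such that every $v\in\mathcal M_n$ with $\mathcal L(v)\le E_n^2+\tau_n$ satisfies (2.1). Every LSNN approximation satisfies*

$$0<\lambda(v)\le\mathcal L(v)\le\tfrac43E_n^2 .\tag{2.2}$$

*Proof.* We first show that $E_n>0$. Suppose that $v_l\in\mathcal M_n$ and $v_l\to u$ in $L^2$. Neurons whose hyperplanes miss $\Omega$ are affine on $\Omega$, and after passing to a subsequence the other hyperplanes converge. Up to an affine function, the neurons whose hyperplanes tend to $\{t=0\}$ sum to $0$ on the left of a shrinking slab and to an affine function $A_l$ on its right.

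For almost every $y\in\Pi$, a small ball about $(0,y)$ meets no other limit hyperplane. Then $u$ is affine on both halves of this ball, and $A_l$ converges to the difference. Since $A_l$ does not depend on the ball, $J$ is affine, a contradiction.

If no $\tau_n$ exists, there is a minimizing sequence $v_l\in\mathcal M_n$ with $\lambda(v_l)\to0$. Put $e_l=u-v_l$. Then $a(e_l,w)\to0$ for every network $w$, and so $a(e_l,u)\to0$ by Lemma 2.1. Comparing $v_l$ with its multiples gives

$$a(e_l,v_l)^2\le\|v_l\|_a^2\,(\mathcal L(v_l)-E_n^2)\to0 .$$

Hence $\|e_l\|_a\to0$, which contradicts $E_n>0$.

Likewise, $\lambda(v)=0$ would make $u-v$ orthogonal to all networks, hence to $u$ and $v$, and so $u=v$. The other inequalities in (2.2) follow from the definitions. ∎

Fix a ball $Y$ with $\overline Y\subset\Pi$, and $h>0$ with $(-h,h)\times Y\subset\Omega$. The oscillation across the hyperplane over $Y$ is

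$$\operatorname{osc}(w)=\operatorname*{ess\,sup}_{y\in Y,\ |t|,|t'|<h}|w(t,y)-w(t',y)| .$$

In sections 3 and 4, the constants $C$ and $c$ do not depend on $n$, the network, the data, or $h$.

## 3. Two-Layer Networks Near a Hyperplane

Let $v\in\mathcal M_n$ be arbitrary. Its breaking hyperplanes $P_i=\{\omega_i\cdot x=b_i\}$ are points of the manifold $(S^{d-1}\times\mathbb R)/\pm$. Write $\omega=(\omega_t,\omega_y)$. A hyperplane with $\omega_t\ne0$ is a graph

$$t=\pi_yz:=p+q\cdot y,\qquad z=(p,q)\in\mathbb R^d .$$

Put $q_\beta=\beta\cdot(0,q)$ and

$$\mu_0=\sum_{\omega_{i,t}\neq0}a_i|\omega_{i,t}|\,\delta_{z_i},\qquad \mu_1=q_\beta\,\mu_0,\qquad v_0=v,\qquad v_1=v_\beta .$$

The points of $\operatorname{supp}\mu_0$ are called the *atoms* of $v$. The network is the sum of $\int\sigma(t-\pi_yz)\,d\mu_0(z)$, an affine function, and neurons independent of $t$. Hence, for $W\in C_c^\infty(\Omega)$ and $j=0,1$,

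$$\int_\Omega v_j\,\partial_t^{2-j}W\,dx=\iint W(\pi_yz,y)\,dy\,d\mu_j(z).\tag{3.1}$$

The weights $a_i$ may be arbitrarily large. The first lemma shows that their smooth averages grow at most polynomially in $n$.

**Lemma 3.1.** *Let $Q\subset\Omega$ be compact, and let $G$ be a smooth function of hyperplanes that vanishes on those missing $Q$. Then*

$$\Big|\sum_{i=1}^na_iG(P_i)\Big|\le Cn^{d+4}\|G\|_{C^{d+3}}\|v\| .$$

*Proof.* By a partition of unity, assume that $G$ is supported near one hyperplane through a point of $Q$. For this proof only, choose orthonormal coordinates $(t,y)$ centered at that point in which the hyperplane is $\{t=0\}$. For some fixed $\ell>0$, we may assume that $\{|t|<4\ell,\ |y|<2\ell\}\subset\Omega$, and that $|\pi_yz|<\ell$ for $z\in\operatorname{supp}G$ and $|y|<2\ell$.

Choose $t_\pm\in\pm(2\ell,3\ell)$ and $y_0\in B(0,\ell)$ at random. The $\varepsilon$-neighborhoods of the $P_i$ cover a volume $O(n\varepsilon)$ of $\Omega$. So, with $\varepsilon=c/n$, there is a choice for which the two balls $B((t_\pm,y_0),\varepsilon)$ meet no $P_i$.

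Let $I$ index the hyperplanes that separate these balls. They include all the $P_i$ in $\operatorname{supp}G$, and the hyperplanes not indexed by $I$ miss the convex hull of the balls. Set

$$F(\zeta)=\sum_{i\in I}a_i|\omega_{i,t}|\,e^{-\mathrm i\zeta\cdot z_i}.$$

Test $\partial_t^2v(\cdot,y)$ against $e^{-\mathrm i\xi t}$ times a cutoff that equals $1$ on $[t_-,t_+]$ and is supported within $\varepsilon/2$ of this interval. This gives

$$|F(\xi,\xi y)|\le C(n+|\xi|)^2\int_{-4\ell}^{4\ell}|v(t,y)|\,dt\qquad\text{for }|y-y_0|<\varepsilon/2.\tag{3.2}$$

To reach the other frequencies, we use a device from the theory of power sums (Cassels [5]; see also [11]). For $\tau\in\mathbb R^d$, write

$$\prod_{i\in I}\big|e^{\mathrm i\theta}-e^{-\mathrm i\tau\cdot z_i}\big|^2=\sum_{|l|\le n}c_le^{\mathrm il\theta}.$$

This polynomial is nonnegative and nonzero, so $c_0>0$ and $|c_l|\le c_0$. It vanishes at each $\theta=-\tau\cdot z_i$, so $\sum_lc_lF(\zeta+l\tau)=0$. Therefore

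$$|F(\zeta)|\le\sum_{0<|l|\le n}|F(\zeta+l\tau)| .$$

Take $\tau=R(1,y')$ with $R=C'n(1+|\zeta|)$, where $C'$ is large, and average over $y'\in B(y_0,\varepsilon/4)$. Then $\zeta+l\tau=(\xi,\xi y)$ with $|\xi|\le Cn^2(1+|\zeta|)$ and $|y-y'|<\varepsilon/4$. The map $y'\mapsto y$ is affine with Jacobian comparable to $1$. Thus (3.2) yields

$$|F(\zeta)|\le Cn^{d+4}(1+|\zeta|)^2\|v\| .$$

Fourier inversion of $G/|\omega_t|$ in the variable $z$ completes the proof. ∎

Fix $\kappa=1/(2d+6)$, $A=2(d+4)(1+1/\kappa)$, and an even integer $m>A+d$. A pair $(z_*,r)\in\mathbb R^d\times(0,1)$ is called *small* if

$$r\le n^{-\kappa}\qquad\text{and}\qquad |z_*|+r\le r_0 .$$

The threshold $r_0>0$ may depend on $h$ and on the fixed objects of each statement, but not on $n$ or $v$. Small pairs satisfy

$$n^{d+4}r^{-d-3}\le r^{1-A/2}.\tag{3.3}$$

Given such a pair, define the localized and rescaled measures $\nu_j$ by

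$$\langle\nu_j,\varphi\rangle=r^{1-j}\int\chi\Big(\frac{z-z_*}{\sqrt r}\Big)\,\varphi\Big(\frac{z-z_*}r\Big)\,d\mu_j(z).$$

A *kernel* is a function

$$K(z)=\int\psi(\pi_yz)\,\alpha(y)\,dy,\qquad \psi=\psi_0^{(m)},\quad\psi_0\in C_c^\infty(\mathbb R),\quad\alpha\in C_c^\infty(\Pi).$$

A kernel and all its derivatives are $O((1+|z|)^{-m})$. For $|p|\ge C|q|$ this follows from the decay of $\psi$, and otherwise from $m$ integrations by parts in $y$. The bound involves only Schwartz seminorms of $\psi_0$. With the kernel we associate the averages

$$I_j(w;\bar z,r)=\frac1r\int_\Omega w\;\psi^{(2-j)}\Big(\frac{t-\pi_y\bar z}r\Big)\alpha(y)\,dx .$$

**Lemma 3.2.** *Fix a kernel $K$. For small $(z_*,r)$ and $j=0,1$,*

$$|\langle\nu_j,K(\cdot-z)\rangle|\le Cr^{1-A/2}\|v\|\qquad\text{for all }z,\tag{3.4}$$

$$|\langle\nu_j,K(\cdot-z)\rangle-I_j(v_j;z_*+rz,r)|\le Cr\|v\|\qquad\text{for }|z|\le\tfrac14r^{-1/2}.\tag{3.5}$$

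*Proof.* Estimate (3.4) follows from Lemma 3.1 and (3.3).

For (3.5), let $\bar z=(\bar p,\bar q)=z_*+rz$ and $W=\psi((t-\pi_y\bar z)/r)\,\alpha(y)$. Let $\mathcal R$ denote integration over hyperplanes with respect to surface measure. By (3.1), the difference in (3.5) is $\pm\sum_ia_iG(P_i)$, where

$$G=r^{1-j}(1-\chi_*)\,(\beta\cdot\omega)^j\,\omega_t^{2-j}\,\mathcal RW .$$

Here $\chi_*$ is the cutoff in the definition of $\nu_j$, extended by zero to the hyperplanes with $\omega_t=0$.

A graph $(p,q)$ that meets $\operatorname{supp}W$ satisfies $|p-\bar p|\le C(r+|q-\bar q|)$. Since $\chi_*=1$ on $B(\bar z,\sqrt r/4)$, the graphs in $\operatorname{supp}G$ satisfy $|q-\bar q|\ge c\sqrt r$. As $q=-\omega_y/\omega_t$, it follows that

$$s:=|\omega_y+\bar q\,\omega_t|\ge c\sqrt r\qquad\text{on }\operatorname{supp}G .$$

The operator $\nabla_y+\bar q\,\partial_t$ annihilates $t-\pi_y\bar z$, and $\mathcal R\nabla=\omega\,\partial_b\mathcal R$. Hence

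$$\mathcal RW=\Big(\frac{r\omega_t}s\Big)^m\,\mathcal R\Big[\psi_0\Big(\frac{t-\pi_y\bar z}r\Big)\Delta^{m/2}\alpha\Big].$$

Each derivative of $G$ costs at most a factor $C/r$, so $\|G\|_{C^{d+3}}\le Cr^{m/2-d-3}$. Now apply Lemma 3.1, (3.3), and $m\ge A$. ∎

A finitely supported measure is called *$k$-sparse* if every open ball of radius $2$ contains at most $k$ points of its support. These points may be arbitrarily close to each other. Set

$$N_\nu(z)=\sup\big\{|\langle\nu,\varphi\rangle|:\ \varphi\in C_c^\infty(B(z,1)),\ \|\varphi\|_{C^k}\le1\big\}.$$

The next lemma, in the spirit of Ingham's inequality [10], says that a sparse measure is controlled by what is seen over $Y$.

**Lemma 3.3.** *For each $k$ there are a constant $C$ and a finite set $\mathcal K$ of kernels with $\alpha\in C_c^\infty(Y)$ such that every $k$-sparse $\nu$ satisfies*

$$\sup_z\frac{N_\nu(z)}{(1+|z|)^A}\le C\sup_z\max_{K\in\mathcal K}\frac{|\langle\nu,K(\cdot-z)\rangle|}{(1+|z|)^A}.$$

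*Proof.* Choose kernels $K_1,K_2,\dots$ whose pairs $(\psi_0,\alpha)$ are dense in $\mathcal S(\mathbb R)\times C_c^\infty(Y)$. Suppose that, for each $l$, the claim fails with $C=l$ and $\mathcal K=\{K_1,\dots,K_l\}$. Translate each counterexample to a point where the left supremum is at least half attained, and normalize it. Since $1+|z+z'|\le(1+|z|)(1+|z'|)$, we obtain $k$-sparse measures $\nu^l$ with

$$N_{\nu^l}(0)\ge\tfrac12,\qquad N_{\nu^l}(z)\le(1+|z|)^A,\qquad|\langle\nu^l,K_i\rangle|\le1/l\quad(i\le l).$$

A subsequence converges to a tempered distribution $\nu$. Its support has at most $k$ points in each open ball of radius $2$, and so is discrete.

*The limit is nonzero.* On any $k$ points of $B(0,2)$, a smooth function $\varphi$ agrees with a polynomial of degree less than $k$ whose coefficients are $O(\|\varphi\|_{C^k})$. This follows by induction from

$$\varphi(z)=\varphi(z_1)+(z-z_1)\cdot\int_0^1\nabla\varphi(z_1+s(z-z_1))\,ds .$$

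Therefore

$$\tfrac12\le N_{\nu^l}(0)\le C\max_{|\iota|<k}|\langle\nu^l,\chi(z/2)z^\iota\rangle|,$$

and $\nu\ne0$.

*Its Fourier transform vanishes on a cone.* Because $m>A+d$, a partition of unity shows that $\langle\nu^l,K\rangle\to\langle\nu,K\rangle$, and that $\langle\nu,K\rangle$ is continuous in $(\psi_0,\alpha)$. So $\langle\nu,K\rangle=0$ for all $\psi_0\in\mathcal S$ and $\alpha\in C_c^\infty(Y)$.

For $b\in C_c^\infty(0,\infty)$, take $\psi(s)=\int b(\xi)e^{-\mathrm i\xi s}d\xi$. Then $K$ is the Fourier transform of the function whose value at $(\xi,\xi y)$ is $\xi^{1-d}b(\xi)\alpha(y)$. Such products span a dense set of test functions. Hence $\hat\nu=0$ on the open cone $\{(\xi,\xi y):\xi>0,\ y\in Y\}$.

Now let $\theta$ be a smooth cutoff isolating one point of $\operatorname{supp}\nu$. The Fourier transform of $\theta\nu$ is a nonzero polynomial times a unimodular exponential. It is also a multiple of $\hat\theta*\hat\nu$, which decays rapidly in a smaller open cone. This is impossible. ∎

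**Lemma 3.4.** *Fix $k$ and a kernel with $\alpha\in C_c^\infty(\Pi)$. Let $(z_*,r)$ be small, and assume that every open ball of radius $2r$ contains at most $k$ of the atoms lying in $B(z_*,\sqrt r)$. Put $\eta_j=\operatorname{osc}(v_j)+r\|v\|$. Then*

$$\Big|\int\varphi\Big(\frac{z-z_*}r\Big)d\mu_j\Big|\le Cr^{j-1}\eta_j\|\varphi\|_{C^k}\qquad\text{for }\varphi\in C_c^\infty(B(0,4)),\tag{3.6}$$

$$|I_0(v;z_*,r)|\le C\eta_0 .\tag{3.7}$$

*Proof.* The measures $\nu_j$ are $k$-sparse. Let $K\in\mathcal K$.

If $|z|\le r^{-1/2}/4$, the test function in $I_j(v_j;z_*+rz,r)$ is supported in $(-h,h)\times Y$ and has mean zero in $t$. So (3.5) gives $|\langle\nu_j,K(\cdot-z)\rangle|\le C\eta_j$. For the other $z$, (3.4) gives the bound $Cr\|v\|(1+|z|)^A$. By Lemma 3.3,

$$N_{\nu_j}(z)\le C\eta_j(1+|z|)^A\qquad\text{for all }z .$$

A partition of unity now gives (3.6). It also gives $|\langle\nu_0,K\rangle|\le C\eta_0$ for the fixed kernel, since $m>A+d$. Together with (3.5), this proves (3.7). ∎

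## 4. Gibbs Phenomenon for the LSNN Approximation

In this section $J$ is not affine, $v\in\mathcal M_n$ is an LSNN approximation, $e=u-v$, and $\lambda=\lambda(v)$. We measure perturbations by the norm

$$[F]=\|F\|_a+\lambda^{-1/2}|a(e,F)| .$$

By the definition of $\lambda$, we have $[F]\le2\|F\|_a$ for $F\in\mathcal M_3$.

**Lemma 4.1.** *Let $\Phi$ be smooth and supported in a fixed ball of $\mathbb R^d$, and let $F(t,y)=\Phi((t-\pi_yz)/r,\,y)$ with $z=(p,q)$ and $r>0$. Then*

$$[F]\le C\sqrt r\,\big(1+|q_\beta|/r\big)\,\|\Phi\|_{C^{d+3}} .$$

*Proof.* Let $\|\Phi\|_{C^{d+3}}=1$. We decompose $\Phi$ into ridge functions, as in ridgelet analysis [4]. For $q'\in\mathbb R^{d-1}$, put $\ell=(1+|q'|^2)^{1/2}$ and $\omega=(1,-q')/\ell$. Fourier inversion gives

$$\Phi(s,y)=\int_{\mathbb R^{d-1}}\ell^{-d}H_{q'}\Big(\frac{s-q'\cdot y}\ell\Big)dq',\qquad H_{q'}(s)=\frac1{(2\pi)^d}\int_{\mathbb R}\hat\Phi(\xi\omega)|\xi|^{d-1}e^{\mathrm i\xi s}d\xi .$$

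Two integrations by parts show that $|H_{q'}|+|H_{q'}''|\le C(1+|s|)^{-2}$. For $d=2$, the second derivative of $|\xi|$ is a finite measure, which suffices.

Expand $H_{q'}$ in the hierarchical basis of hat functions. The coefficients at level $l\ge1$ are second differences with step $2^{-l}$. So the absolute values of the coefficients at each level $l\ge0$ sum to at most $C2^{-l}$.

A hat of level $l$, composed with $(t-\pi_yz-rq'\cdot y)/(r\ell)$, belongs to $\mathcal M_3$. It is supported in a slab of $t$-width $2^{1-l}r\ell$, and its derivative along $\beta$ is at most $2^l(1+|q_\beta|/r)$. Hence

$$[F]\le C\big(1+|q_\beta|/r\big)\int_{\mathbb R^{d-1}}\ell^{-d}\sum_{l\ge0}(2^{-l}r\ell)^{1/2}\,dq' .$$

The sum and the integral both converge. ∎

The next lemma shows that an LSNN approximation with little oscillation over $Y$ has no tight clusters.

**Lemma 4.2.** *There is a constant $C_1$ with the following property. If $(z_*,r)$ is small and $\overline B(z_*,r)$ contains at least $d+5$ atoms, then*

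$$\lambda\le C_1r\eta^2,\qquad\text{where }\ \eta=\operatorname{osc}(v)+\operatorname{osc}(v_\beta)+r\|v\| .$$

*Proof.* *Step 1: selection of a tightest cluster.* We use the usual doubling argument (cf. [14]). Suppose that a closed ball of radius $r/2$, centered within $3\sqrt r$ of $z_*$, also contains $d+5$ atoms. Then pass to that ball and repeat. The process stops because the atoms form a finite set, and the center moves by at most $11\sqrt r$ in total.

After decreasing $r_0$, it suffices to treat the final ball, again denoted by $\overline B(z_*,r)$. By a covering argument, every ball of radius $2r$ now contains at most $k=k(d)$ of the atoms in $B(z_*,2\sqrt r)$. So Lemma 3.4 applies to all pairs $(\bar z,\bar r)$ with $|\bar z-z_*|\le2r$ and $0<\bar r\le r$.

Use (3.6) for $j=0,1$, together with $\bar q_\beta\mu_0=\mu_1-(q_\beta-\bar q_\beta)\mu_0$. For these pairs and $\varphi\in C_c^\infty(B(0,4))$, we get

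$$\Big|\int\varphi\Big(\frac{z-\bar z}{\bar r}\Big)d\mu_0\Big|\le\frac{C\eta\,\|\varphi\|_{C^k}}{\bar r+|\bar q_\beta|}.\tag{4.1}$$

*Step 2: merging the cluster.* Let $\theta(z)=\chi((z-z_*)/(2r))$. Let $\phi_0,\dots,\phi_d$ be the barycentric coordinates of the simplex with vertices $\hat z_0=z_*$ and $\hat z_i=z_*+re_i$. Define

$$\rho=\theta\mu_0-\sum_{i=0}^d\langle\mu_0,\theta\phi_i\rangle\,\delta_{\hat z_i},\qquad w(t,y)=\int\sigma(t-\pi_yz)\,d\rho(z).$$

The measure $\rho$ annihilates affine functions and has at most $k+d+1$ atoms.

It also satisfies (4.1). For $\theta\mu_0$ this is immediate. The new weights are at most $C\eta/(r+|(q_*)_\beta|)$ by (4.1), and $\bar r+|\bar q_\beta|\le3r+|(q_*)_\beta|$.

Passing from $v$ to $v-w$ removes at least $d+5$ neurons and adds $d+1$. One more neuron represents the affine part on the bounded set $\Omega$. Thus

$$v-w\in\mathcal M_{n-3}.\tag{4.2}$$

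*Step 3: the cost of merging.* We claim that

$$[w]\le C\eta\sqrt r .\tag{4.3}$$

Put $S=\sigma\,(1-\chi)$ and $S_0(s)=\sigma(s)(\chi(s)-\chi(2s))$. Both functions are smooth. With $\bar r$ running over $r,r/2,r/4,\dots$, we have

$$\sigma(s)=rS(s/r)+\sum_{\bar r}\bar r\,S_0(s/\bar r)\qquad\text{in }H^1_{\rm loc}(\mathbb R).$$

The first term contributes $\Phi((t-\pi_yz_*)/r,y)$ to $w$, where

$$\Phi(s,y)=r\int S\Big(s-\pi_y\frac{z-z_*}r\Big)d\rho(z).$$

For bounded $y$, this function vanishes when $|s|\ge C$, because $\rho$ annihilates affine functions. By (4.1), its derivatives up to order $d+3$ are at most $C\eta r/(r+|(q_*)_\beta|)$. Multiply it by a cutoff in $y$ that equals $1$ on the projection of $\Omega$. Lemma 4.1 then bounds this contribution by $C\eta\sqrt r$.

For the term at scale $\bar r$, list the atoms of $\rho$ as $\bar z_1,\bar z_2,\dots$, and put

$$\chi_i=\chi\Big(\frac{z-\bar z_i}{\bar r}\Big),\qquad\varphi_i=\chi_i\prod_{i'<i}(1-\chi_{i'}).$$

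The $\varphi_i$ sum to $1$ on $\operatorname{supp}\rho$. The $i$-th piece of the term is $\Phi_i((t-\pi_y\bar z_i)/\bar r,y)$, where

$$\Phi_i(s,y)=\bar r\int\varphi_i(z)\,S_0\Big(s-\pi_y\frac{z-\bar z_i}{\bar r}\Big)d\rho(z).$$

This function vanishes for $|s|\ge C$ because $S_0$ has compact support. As before, (4.1) and Lemma 4.1 bound the piece by $C\eta\sqrt{\bar r}$. Summing over the boundedly many $i$ and over $\bar r$ proves (4.3).

*Step 4: reusing the freed neurons.* Choose $w'\in\mathcal M_3$ with $a(e,w')=\|w'\|_a^2=\lambda'$, where $\lambda'\le\lambda$ is arbitrarily close to $\lambda$. By (4.2), $v-w+w'\in\mathcal M_n$. So (2.1) gives

$$\mathcal L(v)-\tfrac14\lambda\le\|e+w-w'\|_a^2\le\mathcal L(v)-\lambda'+2\sqrt\lambda\,[w]+[w]^2 .$$

Letting $\lambda'\to\lambda$ yields $[w]\ge\sqrt\lambda/4$. Together with (4.3), this proves the lemma. ∎

**Theorem 4.3.** *In setting (A) or (B), assume that $J$ is not affine. For each $n$, let $u_n\in\mathcal M_n$ be any LSNN approximation.*

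*(i) For every $\alpha\in C_c^\infty(\Pi)$ there is $c=c(\Omega,\beta,\gamma,Y,\alpha)>0$, independent of the data and of $h$, such that*

$$\liminf_{n\to\infty}\Big(\operatorname{osc}(u_n)+\operatorname{osc}\big((u_n)_\beta\big)\Big)\ \ge\ c\,\Big|\int_\Pi J\alpha\,dy\Big| .$$

*(ii) Along any subsequence on which $\operatorname{osc}((u_n)_\beta)$ is bounded, $\liminf\operatorname{osc}(u_n)>0$.*

The support of $\alpha$ may be far from $Y$. In setting (B), the term with $(u_n)_\beta$ is zero.

*Proof.* Write $v=u_n$. Fix the kernel given by $\alpha$ and by a function $\psi=\psi_0^{(m)}$ with $\psi'(0)=-1$. Put

$$I(w,r)=I_0(w;0,r)=\frac1r\int_\Omega w\,\psi''(t/r)\,\alpha(y)\,dx .$$

The integrals of $\psi''$ over $(0,\infty)$ and $(-\infty,0)$ are $1$ and $-1$. Hence

$$I(u,r)\to\int_\Pi J\alpha\,dy\qquad\text{as }r\to0.\tag{4.4}$$

We next estimate $I(e,r)$. In setting (B), let $\Xi=\alpha$. In setting (A), define smooth functions $\Theta(y)$ and $\Xi(y)$ by

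$$-\Theta_\beta+\gamma\Theta=\alpha,\quad\Theta|_{x_d=T}=0,\qquad\qquad\Xi_\beta+\gamma\Xi=\Theta,\quad(\Xi-\Theta)|_{x_d=0}=0 .$$

In both settings $rI(e,r)=a(e,\psi''(t/r)\,\Xi)$. In (A) this follows by integration by parts in $x_d$. Lemma 4.1 with $z=0$ gives

$$|I(e,r)|\le C\sqrt{\lambda/r}.\tag{4.5}$$

Suppose that $\operatorname{osc}(v)+\operatorname{osc}(v_\beta)\le M$ along a subsequence, where $0<M<\infty$. Set

$$r=\frac{\lambda}{16\,C_1M^2}.$$

By (2.2) and Lemma 2.1, $0<r=o(n^{-\kappa})$ and $\|v\|$ is bounded.

For large $n$, no ball of radius $2r$ centered in a fixed small neighborhood of the origin contains $d+5$ atoms. Otherwise Lemma 4.2 would give $\lambda\le2C_1r(2M)^2=\lambda/2$. Consequently, for each fixed $R\ge1$, Lemma 3.4 applies to the pair $(0,Rr)$, with $k$ depending only on $d$ and $R$. Combining (3.7), (4.4) and (4.5) at the scale $Rr$, we obtain

$$\Big|\int_\Pi J\alpha\,dy\Big|\le C_R\liminf\operatorname{osc}(v)+\frac{CM}{\sqrt R}\tag{4.6}$$

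along the subsequence, where $C$ does not depend on $R$.

For (i), take $R=1$ and let $M$ decrease to the lower limit in the statement. There is nothing to prove if that limit is infinite.

For (ii), suppose that $\operatorname{osc}(v)\to0$ along a further subsequence. Then (4.6) holds with some finite $M$, and letting $R\to\infty$ gives $\int J\alpha\,dy=0$ for every $\alpha$. So $J=0$, which is affine, a contradiction. ∎

## 5. Test Problems

### 5.1. Transport of a square

Let $D=(-1,1)^2$, and consider the pure transport problem

$$\Omega=D\times(0,1),\qquad\beta=e_3,\qquad\gamma=f=0.\tag{5.1}$$

Its solution is $u(x)=g(x_1,x_2)$, and $x_3$ may be read as time. Let $Y=(-\frac34,-\frac14)$.

**Corollary 5.1.** *Let $g$ be the indicator function of $(0,\frac12)^2$. There are $c>0$ and $\tau_n>0$ such that every sequence $u_n\in\mathcal M_n$ with $\mathcal L(u_n)\le E_n^2+\tau_n$ satisfies*

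$$\liminf_{n\to\infty}\ \inf_{0\le x_3\le1}\ \sup_{|x_1|<h,\ x_2\in Y}|u_n(x)|\ \ge\ c\qquad\text{for every }h\in(0,1).$$

The region in question lies at distance $1/4$ from the support of $u$.

*Proof.* Here $\mathcal L(v)=\|v_\beta\|^2+\|v(\cdot,0)-g\|_{L^2(D)}^2$. Each cross section of $v\in\mathcal M_n$ is a planar network with $n$ neurons, and each planar network extends constantly along $\beta$. So $E_n$ equals the best error for $g$ in setting (B) on $D$.

If $\mathcal L(v)\le E_n^2+\tau$, it follows that $\|v_\beta\|^2\le\tau$. Hence, for every $s\in[0,1]$,

$$\|v(\cdot,s)-g\|_{L^2(D)}\le(E_n^2+\tau)^{1/2}+\tau^{1/2}.$$

The jump of $g$ across $\{x_1=0\}$ is the indicator of $(0,\frac12)$, which is not affine. By Lemma 2.2, if $\tau=\tau_n$ is small enough, all cross sections are LSNN approximations in setting (B). Apply Theorem 4.3(i) to $u_n(\cdot,s_n)$ for an arbitrary sequence $s_n$. ∎

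**Remark 5.2.** The streak is caused by minimization. By uniform approximation of mollifications of $g$, there are two-layer networks whose loss tends to zero and which tend to zero uniformly away from the square.

With three layers, five hidden neurons suffice for the same purpose. Let $\ell_i\le0$, $1\le i\le4$, be the affine inequalities defining the square. The network $\sigma\big(1-\varepsilon^{-1}\sum_i\sigma(\ell_i)\big)$ takes values in $[0,1]$, has loss $O(\varepsilon)$, and vanishes outside an $O(\varepsilon)$-neighborhood of the square.

### 5.2. A plane interface with a smooth jump

In (5.1), let $g=e^{bx_2}$ for $x_1>0$ and $g=0$ for $x_1<0$, where $b>0$. Take $\alpha\ge0$ supported in $(\frac14,\frac34)$ with integral one. The preceding proof shows that, for large $n$, every cross section of $u_n$ oscillates over $Y$ by at least $ce^{b/4}$, with $c$ independent of $b$ and $h$.

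The true jump over $Y$ is at most $e^{-b/4}$. So, for large $b$, the approximations leave the interval between the one-sided limits of $u$ by an arbitrarily large multiple of the local jump. This is the Gibbs phenomenon in its classical sense.

### 5.3. A planar problem with a source

Let $\Omega=(-1,1)\times(0,1)$, $\beta=e_2$, $\gamma\ge0$ and $g=0$, and let $f$ be the indicator of $(0,1)\times(\frac12,1)$. Then $u=0$ for $x_2<\frac12$, while $J>0$ for $x_2>\frac12$.

On $U=(-h,h)\times(\frac18,\frac38)$, which is upstream of the source, Theorem 4.3 gives

$$\liminf_{n\to\infty}\big(\|u_n\|_{L^\infty(U)}+\|(u_n)_\beta\|_{L^\infty(U)}\big)>0 .$$

Moreover, if $u_n\to0$ uniformly on $U$ along a subsequence, then the pointwise residual $\|(u_n)_\beta+\gamma u_n\|_{L^\infty(U)}$ tends to infinity along it.

## 6. Failure of the Maximum Principle

So far the data were fixed. If they may depend on the width, the overshoot can be made large, and minimizing the loss within a factor of two already forces it.

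**Theorem 6.1.** *Let $k\ge3$ be odd and $n\ge2k$. For problem (5.1) there is an indicator function $g$ of a polygonal set such that $E_n>0$, and every $v\in\mathcal M_n$ with $\mathcal L(v)\le2E_n^2$ satisfies*

$$\sup_\Omega v\ge k/2 .$$

*Proof.* Constants in this proof depend only on $n$. Let $\omega_j=(\cos\frac{2\pi j}k,\sin\frac{2\pi j}k)$. For small $\varepsilon>0$, define on $D$

$$S(x)=\sum_{j=1}^k\mathbf 1_{\{\omega_j\cdot x<\varepsilon\}}-\frac{k-1}2,\qquad g=\mathbf 1_{\{S\ge1\}} .$$

On $B(0,\varepsilon)$ we have $S=(k+1)/2$.

Since $k$ is odd, the strips $|\omega_j\cdot x|\le3\varepsilon$ are disjoint outside a disc $B(0,C\varepsilon)$. For $x$ outside this disc, put $x'=x-\varepsilon\omega_j$ if $x$ lies in the $j$-th strip, and $x'=x$ if it lies in none. The sum in $S(x)$ then counts the indices $i$ with $\omega_i\cdot x'<0$, and this count is $(k\pm1)/2$. So $S=g$ outside the disc, and $\|S-g\|_{L^2(D)}\le C\varepsilon$.

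Each step in $S$ is a limit of the two-neuron ramps of [1, Lemma 3.2]. Hence $E_n\le C\varepsilon$.

Now let $v\in\mathcal M_n$ satisfy $\mathcal L(v)\le2C^2\varepsilon^2$. The function $w=v(\cdot,0)-S$ has norm $O(\varepsilon)$ in $L^2(D)$ and is a sum of $L=n+k$ ridge functions. Let $\tau_i$ be a unit vector along which the $i$-th of them is constant. The product of the difference operators with steps $s_i\tau_i$ annihilates $w$, a standard fact about ridge functions [13]. Thus

$$|w(x)|\le\sum_{\emptyset\ne I\subset\{1,\dots,L\}}\Big|w\Big(x+\sum_{i\in I}s_i\tau_i\Big)\Big| .$$

Average this inequality over $x\in B(0,\varepsilon)$ and $s_i\in(0,\frac1{2L})$. Each point on the right lies in $D$. Its probability density is at most $C/\varepsilon$, because one translation already spreads the disc along a segment of fixed length. By the Cauchy–Schwarz inequality,

$$\frac1{|B(0,\varepsilon)|}\int_{B(0,\varepsilon)}|w|\,dx\le C\varepsilon^{-1/2}\|w\|_{L^2(D)}\le C\varepsilon^{1/2}.$$

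For small $\varepsilon$, the mean of $v(\cdot,0)$ over $B(0,\varepsilon)$ is therefore at least $k/2$. This proves the bound on $\sup v$. Since $g\le1<k/2$, such networks cannot converge to $g$ in $L^2(D)$, and so $E_n>0$. ∎

## 7. Discussions and Conclusions

Free breaking hyperplanes do not by themselves remove the Gibbs phenomenon. In the successful two-layer experiments of [1], each jump is constant along an entire line, and two neurons capture it to any accuracy. When the jump across a hyperplane is not affine, for example because an edge ends, minimization spreads an oscillation of fixed size along the whole hyperplane. More neurons and more accurate optimization do not remove it.

The results have the following limits. The functional is integrated exactly, the velocity is constant, and the constant in Theorem 4.3 comes from a compactness argument. For the transport problem (5.1) the oscillation is in the network itself. For general problems in setting (A), we have not excluded that it appears only as an unbounded streamwise derivative. The sign of the streak is not determined. Finally, the argument needs a flat piece of interface, and it remains open whether two-layer minimizers overshoot near a strictly convex one.
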